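# Local Comparisons: Minimax-Rate Reinforcement Learning from Outcome Rewards in Continuous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications of Reinforcement Learning (RL), the agent observes one number per episode, the sum of its rewards. Regret bounds for this *outcome feedback* are known in tabular and linear Markov Decision Processes (MDPs), but its price in Hölder-smooth MDPs with continuous states and actions has been open. We show that it leaves the minimax exponent unchanged. For rewards and transitions of smoothness $\nu>0$ in dimension $d$, with i.i.d. initial states, our algorithm VERDICT has expected regret $H^5K^{\frac{\nu+d}{2\nu+d}+o(1)}$ over $K$ episodes of length $H$. For $\nu\le1$, the factor $K^{o(1)}$ is polylogarithmic. The exponent cannot be improved even when every reward is observed. We also show that smooth rewards alone do not suffice: with rough dynamics, even known ones, the exponent can be strictly larger.

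## 1 Introduction

In episodic RL, an agent interacts with an unknown MDP and is evaluated by its *regret*, the reward it loses relative to an optimal policy. Most of the theory assumes that each action is followed by its own reward. In practice, a manipulation task or a chain of reasoning is often scored only when it ends, and the agent must work out which decisions were responsible.

Efroni et al. (2021) formalized this problem in *tabular* MDPs, where the asymptotically optimal regret is now known (Zhang et al., 2025). Regret of order $\sqrt K$ is also attainable in *linear* MDPs (Cassel et al., 2024). For general function classes, however, outcome feedback can be exponentially harder than per-step feedback (Chen et al., 2025).

For continuous states and actions, the usual nonparametric assumption is smoothness. Algorithms for smooth problems partition the domain and fit a small model in each region (Sinclair et al., 2019; Liu et al., 2021; Maran et al., 2024). This requires each observation to concern one region, whereas an outcome mixes $H$ of them. Fitting all regions jointly is not an evident remedy, since linear models can amplify their approximation error by the square root of their dimension (Du et al., 2020; Lattimore et al., 2020). Does outcome feedback make smooth MDPs harder to learn?

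**Our contributions.** We answer this question at the level of the regret exponent, with polynomial dependence on the horizon.

1. We show that observations involving *two* regions amplify the approximation error by only $K^{o(1)}$ (Theorem 1).
2. We design VERDICT, which turns outcomes into such observations, and bound its regret in locally linear MDPs (Theorem 2).
3. We deduce the minimax exponent for smooth MDPs, for every $\nu$ and $d$ (Theorem 3 and Proposition 4).
4. We show that smoothness of the dynamics cannot be dropped (Proposition 5).

## 2 Background and set-up

**MDPs with outcome feedback.** Let $\mathcal Z=\mathcal S\times\mathcal A$ be the state-action space. Each episode starts from an independent draw of $s_1$ from an unknown distribution. At step $h\in[H]$, the agent chooses $a_h$. A bounded reward $R_h$ and the next state are then drawn from a joint law that depends only on $h$ and $z_h=(s_h,a_h)$. Write
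$$r_h(z)=\mathbb E[R_h\mid z_h=z],\qquad P_hf(z)=\mathbb E[f(s_{h+1})\mid z_h=z].$$
The agent observes the states and the *outcome* $Y=\sum_hR_h$, but no individual reward.

**Value functions.** We use the standard notation $Q_h^\pi,V_h^\pi,Q_h^\star,V_h^\star$ and make the following normalization.

**Assumption 1.** $Y\in[0,1]$, and $0\le Q_h^\pi\le1$ for all $h$ and $\pi$.

**Agent's regret.** Define
$$\mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a),\qquad G_h(\pi)=\mathbb E^\pi\sum_{j\le h}\mathrm{gap}_j(z_j).$$
By telescoping, the suboptimality of $\pi$ is $G_H(\pi)$. If $\pi_k$ is played in episode $k$, the expected regret is $\mathrm{Reg}_K=\mathbb E\sum_{k\le K}G_H(\pi_k)$.

**Smooth functions.** Let $\nu_*=\lceil\nu\rceil-1$. The norm $\|f\|_{\mathcal C^\nu}$ is the maximum of the sup-norms of the derivatives of order at most $\nu_*$ and the $(\nu-\nu_*)$-Hölder constants of those of order $\nu_*$.

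## 3 Outcome feedback in locally linear MDPs

We first work with a variant of the Locally Linearizable MDPs of Maran et al. (2024). Ours requires the approximation to hold for every bounded continuation value.

**Definition 1.** Let $\mathcal A$ be finite, and partition $\mathcal Z$ into $N\le K$ known regions, each with its own block of $m$ coordinates. Let $\phi:\mathcal Z\to\{0,\frac1K,\dots,1\}^{Nm}$ be a known map such that $\phi(z)$ is supported on the block of the region containing $z$. The MDP is *locally linear* with error $\epsilon\ge1/K$ if, for every $h$ and every measurable $f:\mathcal S\to[0,1]$, each of $P_hf$ and $r_h+P_hf$ is uniformly within $\epsilon$ of some $\phi^\top\theta$ with $\|\theta\|_\infty\le B$.

We treat $m$ and $B$ as constants.

**Limitations of known approaches.** One could regress the outcome on the features of the whole trajectory. The general misspecification bound then contributes $\sqrt N\,\epsilon K$ to the regret (Lattimore et al., 2020). In smooth MDPs we will have $\epsilon\asymp N^{-\nu/d}$, so this term is at least linear in $K$ whenever $d\ge2\nu$.

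We instead flip a coin between two actions at one step and follow a fixed policy afterwards. The signed outcome estimates $Q_h^\pi(s,a)-Q_h^\pi(s,a')$, since earlier rewards cancel in expectation. Its feature is a *comparison vector* $\phi(z)-\phi(z')$, which involves only two regions. The next definition measures how well comparisons can be inferred from one another.

**Definition 2.** A vector $x$ is *$\lambda$-spanned* by $x_1,\dots,x_t$ if $\|x-\sum_ic_ix_i\|_1\le1/K$ for some $c$ with $\|c\|_1\le\lambda$. The map $\phi$ has *stretch* $\lambda\ge1$ if every sequence of at least $\lambda N$ comparison vectors has a term that is $\lambda$-spanned by its predecessors.

**Theorem 1.** *For every $\eta\in(0,1)$ and all $K\ge K_0(m,\eta)$, every map $\phi$ as in Definition 1 has stretch $K^\eta$. If $m=1$ and $\phi(z)$ is the indicator vector of the region of $z$, then $\phi$ has stretch $3+2\log_2N$.*

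The second statement is the classical greedy spanner argument (Althöfer et al., 1993): view comparisons as edges between regions and find a short cycle. For $m>1$, the features along a cycle no longer cancel, and a different proof is needed (Appendix B).

### 3.1 Algorithm

Set $\kappa=1/(36H^2)$ and $\iota=C_0\log K$, for a sufficiently large constant $C_0=C_0(m,B)$.

**Estimating comparisons.** Given comparison vectors $\psi_1,\dots,\psi_t$, the *width* at a vector $\psi$ is
$$W_t(\psi)=1\wedge\min_{c\in\mathbb R^t}\Big\{\iota\|c\|_2+2\epsilon(1+\|c\|_1)+B\Big\|\psi-\sum_ic_i\psi_i\Big\|_1\Big\}.\tag{1}$$
It is nonincreasing in $t$. Given labels $y_i$, the *estimate* at $\psi$ is $\sum_ic_iy_i$ clipped to $[-1,1]$, where the minimizer $c$ is chosen without looking at the labels. If the width equals $1$, the estimate is $0$.

> **Algorithm 1: VERDICT**
>
> Let $\pi^0$ play a fixed action, and set $g_h^0\equiv0$.
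>
> For each phase $p=1,2,\dots$ and each $h=H,\dots,1$, run the following *stage* with $n=n_p=2^pN$. Stop after $K$ episodes in total.
>
> 1. Define $\psi(s,a)=\phi(s,a)-\phi(s,\pi_h^{p-1}(s))$ and start a fresh explorer.
> 2. For $t=1,\dots,n$:
>    - Follow the explorer until step $h$, where it proposes an action $a$. Record $z_h^t=(s_h,a)$ and $\psi_t=\psi(z_h^t)$.
>    - Draw a uniform sign $\sigma$. Play $a$ if $\sigma=1$, and $\pi_h^{p-1}(s_h)$ otherwise.
>    - Finish the episode with $\pi_{h+1}^p,\dots,\pi_H^p$ and record $y_t=2\sigma Y$.
> 3. Let $w_h^p(z)$ and $\widehat D_h^p(z)$ be the final width and estimate at $\psi(z)$. With $F=\widehat D_h^p-2w_h^p$, set
> $$\pi_h^p(s)\in\arg\max_aF(s,a),\qquad g_h^p(s,a)=F(s,\pi_h^p(s))-F(s,a).$$

The function $g_h^p$ estimates $\mathrm{gap}_h$. It is nonnegative and vanishes at some action in every state.

**The explorer.** The explorer seeks large widths at step $h$ while avoiding large estimated gaps. Before episode $t$ of the stage, it has functions $U_j^t:\mathcal Z\to[0,1]$ for $j\le h$. At step $j$, it chooses a maximizer in
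$$V_j^t(s)=\max_a\big\{U_j^t(s,a)-\kappa g_j^{p-1}(s,a)\big\}.\tag{2}$$
Here $U_h^t(z)=W_{t-1}(\psi(z))$. For $j<h$, the function $U_j^t$ is an upper confidence bound on $P_jV_{j+1}^t$ that is nonincreasing in $t$. We define it in Appendix D.

Two properties matter. First, the explorer never uses the coins, outcomes or trajectory suffixes of its own stage. Second, all values in (2) are nonnegative, so a multiplicative error of $1+1/H$ per step is affordable. This lets it refit from short batches of fresh data, without covering a class of value functions.

**VERDICT: regret bound.**

**Theorem 2.** *Consider a locally linear MDP satisfying Assumption 1, whose feature map has stretch $\lambda$. Without knowing $\lambda$, VERDICT achieves*
$$\mathrm{Reg}_K\le\widetilde O\Big(\lambda^{3/2}H^5\big(\sqrt{NK}+\epsilon K\big)\Big).$$

The proof is in Appendices C–E.

## 4 From local linearity to smooth MDPs

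Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$, with $d_A\ge1$ and $d=d_S+d_A$. Up to constants, the following class is the one introduced by Maran et al. (2024).

**Definition 3.** An MDP is *Mildly Smooth* of order $\nu$, with constant $L\ge1$, if $\|r_h\|_{\mathcal C^\nu}\le L$ and $\|P_hf\|_{\mathcal C^\nu}\le L\|f\|_\infty$ for every $h$ and every bounded measurable $f$.

For $\nu\le1$, the second condition says that transitions are Hölder continuous in total variation.

**Theorem 3.** *Fix $\nu,d,L$. In every Mildly Smooth MDP satisfying Assumption 1, VERDICT with local Taylor features achieves, for every $\eta>0$,*
$$\mathrm{Reg}_K\le C(\nu,d,L,\eta)\,H^5K^{\frac{\nu+d}{2\nu+d}+\eta}.$$
*If $\nu\le1$, then $\mathrm{Reg}_K\le\widetilde O\big(H^5K^{\frac{\nu+d}{2\nu+d}}\big)$.*

*Proof.* Restrict the actions to a grid of mesh $K^{-1/\min(\nu,1)}$. Since $\|Q_h^\star\|_{\mathcal C^\nu}\le2L$, every state has a grid action with gap $O(1/K)$. The restriction therefore costs $O(H)$ regret.

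We use the Taylor representation of Liu et al. (2021) and Maran et al. (2024). Split $[0,1]^d$ into $N=J^d$ cubes, with $J=\lceil K^{1/(2\nu+d)}\rceil$, so that $N\le K$ for large $K$. In the cube with lower corner $z_0$, take as features the monomials of degree at most $\nu_*$ in $J(z-z_0)$, rounded to multiples of $1/K$. By Taylor's theorem, Definition 1 holds with
$$m=\tbinom{\nu_*+d}{d},\qquad B=2L,\qquad\epsilon=O(J^{-\nu}+1/K).$$
Hence $\sqrt{NK}+\epsilon K=O(K^{(\nu+d)/(2\nu+d)})$. Apply Theorems 1 and 2, noting that the features are indicators when $\nu\le1$. ∎

The algorithm does not depend on $\eta$. For fixed $\nu,d,L$, it consists of enumerations and convex programs of size polynomial in $K$.

The exponent is optimal by the usual bandit construction. Both of the following results are proved in Appendix F.

**Proposition 4.** *Every algorithm has $\mathrm{Reg}_K=\Omega(K^{\frac{\nu+d}{2\nu+d}})$ on some Mildly Smooth MDP, even if it observes every reward.*

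The next result shows that smoothness of the transitions is needed for more than learning them.

**Proposition 5.** *Let $d_S\ge1$, $H=2$ and $d'=d_S+d_S^2/(2\nu)$. For every large $K$ there is a transition kernel, known to the agent, under which every algorithm with outcome feedback has $\mathrm{Reg}_K=\widetilde\Omega(K^{\frac{\nu+d'}{2\nu+d'}})$ for some rewards satisfying Assumption 1 and $\|r_h\|_{\mathcal C^\nu}\le1$.*

This exponent exceeds that of Theorem 3 whenever $d_S^2>2\nu d_A$. The construction uses a reward correlated with the next state, which Theorem 3 also allows.

## 5 Comparison with related works

| Work | Feedback | Class | Order in $K$ |
|---|---|---|---|
| Efroni et al. (2021); Zhang et al. (2025) | outcome | tabular | $\sqrt K$ |
| Cassel et al. (2024) | outcome | linear | $\sqrt K$ |
| Sinclair et al. (2019) | per step | Lipschitz $Q^\star$ | $K^{\frac{1+d}{2+d}}$ |
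| Maran et al. (2024) | per step | Mildly Smooth | $K^{\frac{\nu+2d}{2\nu+2d}}$ |
| **VERDICT** | **outcome** | **Mildly Smooth** | $K^{\frac{\nu+d}{2\nu+d}+o(1)}$ |
| Lower bound | either | Mildly Smooth | $K^{\frac{\nu+d}{2\nu+d}}$ |

Chen et al. (2025) bound the sample complexity of outcome feedback by a coverability coefficient times the log-size of a function class. After discretizing a smooth MDP, both factors grow with $N$, whereas the rate in Theorem 3 requires paying for $N$ only once. Pavlovic et al. (2026) study kernel MDPs with episodic preferences, using covers of the value class. Hu and Simchi-Levi (2026) determine the minimax regret of Sobolev-kernel MDPs with per-step rewards and adversarial initial states. Maran and Szepesvári (2026) reduce error amplification in kernel bandits by localization, with one region per observation.

**Key point: two regions per observation.** For general features, $\ell_1$-bounded representations like those of Definition 2 require coefficients polynomial in the dimension (Lattimore et al., 2020; Bhaskara et al., 2023). Theorem 1 shows that local comparisons avoid this. The coin flip keeps the number of regions per observation at two for every horizon, which is why the regret is polynomial in $H$.

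**Comparison with our work.** To our knowledge, Theorem 3 is the first to give the minimax exponent for outcome feedback in Hölder MDPs. It also improves on the exponent of Maran et al. (2024) despite using less feedback, although their bound allows adversarial initial states and ours does not.

Several tools come from earlier work. Cancelling an action-independent offset by randomization is due to Greenewald et al. (2017). Advantage functions are used for outcome feedback by Lancewicki and Mansour (2025) and Jia et al. (2025). The backward pass follows Bagnell et al. (2003), with pessimism as in Jin et al. (2021). Other techniques are credited where they appear.

## 6 Conclusion

In smooth continuous MDPs, one outcome per episode suffices to attain the minimax regret exponent. Our result has three limitations. It requires i.i.d. initial states, the power of $H$ is not optimized, and for $\nu>1$ the constant in Theorem 3 grows very quickly as $\eta\to0$. We do not know whether $K^{o(1)}$ can be replaced by a polylogarithm in that case.

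## A Notation and conventions

The notation $\widetilde O$ hides constants and powers of $\log K$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|M|\le M'$ is meant entrywise.

Since $\mathrm{Reg}_K\le K$, we may assume that $K$ is large and $H\le K$. We analyze the last phase as if it were completed, which can only increase the regret. Every phase that starts has $N\le n_p\le3K$.

Appendices C and D use $K^{O(1)}$ concentration events, with an exponent independent of $C_0$. For large $C_0$, all of them hold with probability at least $1-K^{-10}$. Every quantity whose expectation we bound is $O(K^5)$. The failure event therefore adds $O(K^{-5})$ to each such bound, and we absorb this term without further mention.

## B The stretch of local comparisons

We start with a lemma for a single region. Its weights are related to the uncertainty weighting of He et al. (2022).

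**Lemma 6.** *Let $x_1,\dots,x_u$ have Euclidean norm at most $1$ and lie in a space of dimension $r$. Let $b\ge1$ be an integer, let $\tau>0$, and let $\Gamma\ge1+r\log_2(1+u/\tau^2)$. There are a set of fewer than $b\Gamma$ "bad" indices and a strictly lower-triangular matrix $\Pi$, whose bad rows are zero, such that*
$$|\Pi_{ij}|\le1/b,\qquad\operatorname{rank}\Pi\le r\Gamma,\qquad\Big\|x_i-\sum_j\Pi_{ij}x_j\Big\|_2\le\tau\ \text{ for every good }i.$$

*Proof.* Work in $\mathbb R^r$. Start with $\Sigma=\tau^2I$ and scan the indices in order. Let $\zeta_i=x_i^\top\Sigma^{-1}x_i$ for the current $\Sigma$.

If $\zeta_i>1/b$, call $i$ bad, give it weight $\omega_i=1/(b\zeta_i)<1$, and put it in a buffer. When the buffer holds $b$ indices, add their matrices $\omega_ix_ix_i^\top$ to $\Sigma$ and empty it. Each update multiplies $\det\Sigma$ by at least $1+\sum\omega_i\zeta_i=2$. Since $\Sigma\preceq(\tau^2+u)I$, there are at most $\Gamma-1$ updates, and hence fewer than $b\Gamma$ bad indices.

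For good $i$, set $\Pi_{ij}=\omega_jx_i^\top\Sigma^{-1}x_j$ for the indices $j$ already added to $\Sigma$, and $\Pi_{ij}=0$ otherwise. Since $\Sigma$ only increases, Cauchy–Schwarz gives $|\Pi_{ij}|\le\omega_j\sqrt{\zeta_j/b}\le1/b$. The residual is $\tau^2\Sigma^{-1}x_i$, whose norm is at most $\tau\sqrt{\zeta_i}\le\tau$. Between two updates, the good rows are a fixed linear function of $x_i$, which gives the rank bound. ∎

### Proof of Theorem 1

For indicator features, view each comparison as an edge between two regions. A multigraph with $N$ vertices and at least $3N$ edges has a subgraph of minimum degree at least $3$. It therefore has a cycle of length at most $2+2\log_2N$, counting loops and parallel edges as cycles. The last edge of this cycle is a signed sum of the others.

For the general case, take comparisons $\phi(z_i)-\phi(z_i')$ for $i\le\lceil K^\eta N\rceil$. In this proof, constants and powers of $\log K$ may depend on $m$ and $\eta$. Set $\alpha=\eta/4$ and $\xi=\eta/100$.

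**Step 1: an expanding subgraph.** Form a bipartite multigraph in which edge $i$ joins the region of $z_i$ on the left to the region of $z_i'$ on the right. Let $v(\Omega)$ be the number of vertices touched by an edge set $\Omega$. As in Tomon (2024), choose a nonempty $\Omega$ maximizing $|\Omega|/v(\Omega)^{1+\alpha}$. Then $|\Omega|\le K^2$ and
$$\varrho:=\frac{|\Omega|}{v(\Omega)}\ge\frac{K^\eta N}{(2N)^{1+\alpha}}\ge K^{\eta/2}.$$

A *star* is the set of edges of $\Omega$ at one of its vertices. Every star has at least $\varrho$ edges, since deleting a smaller one would increase the maximized ratio.

Let $\mu$ be uniform on $\Omega$. Let $X$ be a union of left stars and $X'$ a union of right stars. Then $v(X\cap X')\le(|X|+|X'|)/\varrho$, so maximality gives
$$\mu(X\cap X')\le\big(\mu(X)+\mu(X')\big)^{1+\alpha}.$$
We also have $\mu(X\cap X')\le\min\{\mu(X),\mu(X')\}$. Taking a geometric mean, with weight $\vartheta=\frac{1+\alpha}{2+\alpha}>\frac12$ on the second bound, yields
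$$\mu(X\cap X')\le2\big(\mu(X)\mu(X')\big)^\vartheta.\tag{3}$$

**Step 2: mixing.** Let $S_1$ and $S_2$ be the matrices that average over left and right stars. Let $f'\ge0$ be constant on right stars with $\mu$-mean $1$, and set $f=S_1f'$. Write $x=\mathbb E_\mu f'^2$ and $y=\mathbb E_\mu f^2=\mathbb E_\mu[ff']$. Markov's inequality gives
$$\int_0^\infty\mu(f'>a)^\vartheta\,da\le\int_0^\infty\min\{1/a,x/a^2\}^\vartheta\,da\le Cx^{1-\vartheta},$$
and the same holds for $f$ with $y$ in place of $x$. Integrating (3) over the level sets of $f$ and $f'$ gives $y\le C(xy)^{1-\vartheta}$, and hence $y\le Cx^{1/(1+\alpha)}$. The same holds with the two sides exchanged.

Let $A$ be an alternating product of $q$ factors $S_1,S_2$. Iterating the last inequality gives
$$\|A\|_F^2=\frac1{|\Omega|}\sum_{i\in\Omega}\mathbb E_\mu\big[(|\Omega|Ae_i)^2\big]\le CK^{2(1+\alpha)^{1-q}}.$$
Fix a constant $q$ such that $\|A\|_F\le K^\xi$ for large $K$. Related spectral consequences of small-set expansion appear in Arora et al. (2010).

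**Step 3: filters.** Set $s=\lceil5/\xi\rceil$, $T=qs+1$ and $\delta=1/(2T+2)$. Consider the partition of $\Omega$ into left stars, into right stars, or into a single cell, and let $S$ be its averaging matrix. Let $M$ have rows indexed by $\Omega$ and satisfy $\|M\|\le K^2$. Suppose that its rows within each cell span a space of dimension at most $r\le K^{\eta/4}$.

Apply Lemma 6 in each cell to the rows of $M/K^2$, in their original order, with
$$\tau=K^{-8},\qquad\Gamma=O(r\log K),\qquad b=\lfloor\delta|\text{cell}|/\Gamma\rfloor\ge1.$$
We obtain a *filter* $\Phi=E-\Pi$. Here $E$ is the diagonal indicator of the good indices, which exclude at most a $\delta$ fraction of $\Omega$. The matrix $\Pi$ is strictly lower triangular and block diagonal, with blocks of rank at most $r\Gamma$. Moreover,
$$|\Pi|\le(2\Gamma/\delta)S,\qquad\|\Phi M\|\le K^{-5}.\tag{4}$$

**Step 4: alternation.** Let $M_1$ and $M_2$ have rows $\phi(z_i)$ and $\phi(z_i')$ for $i\in\Omega$. Both have norm $O(K)$. We alternate between the two sides, as in backfitting (Buja et al., 1989).

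Let $\Phi_1=E_1-\Pi_1$ be a left filter for $M_1$, and put $\Pi_0=M_2$. For $1\le t<T$, let $\Phi_{t+1}=E_{t+1}-\Pi_{t+1}$ be a filter for $E_t\Pi_{t-1}$ on the side opposite to $\Phi_t$. On that side, the cell-wise rank of $\Pi_{t-1}$ is at most $m$ for $t=1$, and is bounded by Step 3 for $t>1$. Since $T$ is constant, all these ranks and all the factors in (4) are $\widetilde O(1)$.

We have $\|\Phi_T\cdots\Phi_1M_1\|=\widetilde O(K^{-5})$. Also,
$$\Phi_{t+1}\Phi_t\Pi_{t-1}=\Phi_{t+1}E_t\Pi_{t-1}-\Phi_{t+1}\Pi_t\Pi_{t-1},$$
and the first term has norm at most $K^{-5}$. Applying this repeatedly, with $Z=\Pi_{T-1}\cdots\Pi_1$, gives
$$\big\|\Phi_T\cdots\Phi_1M_2-(-1)^{T-1}\Phi_TZM_2\big\|=\widetilde O(K^{-4}).\tag{5}$$

**Step 5: the remainder has low rank.** Split $Z$ into $s$ consecutive products of $q$ factors. By (4) and Step 2, each has Frobenius norm at most $K^{2\xi}$. Truncating its singular values writes it as a matrix of rank at most $K^{6\xi}$ plus a matrix of norm at most $K^{-\xi}$. By telescoping, $Z$ differs from the product of the $s$ small parts by a matrix $Z_0$ of rank at most $sK^{6\xi}$. Thus
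$$\operatorname{rank}Z_0\le K^{7\xi},\qquad\|Z-Z_0\|\le K^{-5}.\tag{6}$$

Let $\Phi_{T+1}$ be a single-cell filter for $\Phi_TZ_0$. Its norm and its absolute row sums are at most $K^{8\xi}$. The product $\Phi=\Phi_{T+1}\cdots\Phi_1$ is lower triangular, with absolute row sums at most $K^{9\xi}\le K^\eta$. By (4)–(6),
$$\|\Phi(M_1-M_2)\|\le K^{-3}.$$

Since $(T+1)\delta=1/2$, some index $i$ is good for every filter, so $\Phi_{ii}=1$. Row $i$ of $\Phi$ expresses the $i$-th comparison through its predecessors. The coefficients have $\ell_1$ norm at most $K^\eta$, and the residual has $\ell_1$ norm at most $\sqrt{Nm}\,K^{-3}\le1/K$. ∎

## C Analysis of the comparisons

For stage $(p,h)$, define
$$D_h^p(s,a)=Q_h^{\pi^p}(s,a)-Q_h^{\pi^p}(s,\pi_h^{p-1}(s)).$$
This function is fixed before the stage begins, because $Q_h^{\pi^p}$ depends only on $\pi_{h+1}^p,\dots,\pi_H^p$.

**Lemma 7.** *Outside the failure event, $|\widehat D_h^p-D_h^p|\le w_h^p$ everywhere on $\mathcal Z$.*

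*Proof.* Condition on the past before the stage and on all its trajectory prefixes, including the proposed actions. Later prefixes are generated from earlier prefixes and fresh randomness. The labels $y_t\in[-2,2]$ are therefore conditionally independent. The rewards before step $h$ are independent of the sign, so $y_t$ has conditional mean $D_h^p(z_h^t)$.

The minimizers in (1) are fixed under this conditioning, and there are at most $N^2(K+1)^{2m}$ comparison vectors. By Hoeffding's inequality and a union bound, all these minimizers satisfy
$$\Big|\sum_tc_t\big(y_t-D_h^p(z_h^t)\big)\Big|\le\iota\|c\|_2.$$

Definition 1 provides $\theta$ with $\|\theta\|_\infty\le B$ and $|D_h^p-\psi^\top\theta|\le2\epsilon$. Hence the other two terms of (1) bound $|\sum_tc_tD_h^p(z_h^t)-D_h^p(z)|$. Finally, $|D_h^p|\le1$ justifies the clipping and covers the case of width $1$. ∎

**Lemma 8.** *In every stage, $\sum_{t\le n}W_{t-1}(\psi_t)=\widetilde O(\lambda^{3/2}\sqrt{Nn}+\lambda\epsilon n)$.*

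*Proof.* We use the bucketing argument of Russo and Van Roy (2013). Take $b$ empty buckets. Place each $\psi_t$, in order, in a bucket that does not $\lambda$-span it, if there is one. By Definition 2, fewer than $b\lambda N$ vectors are placed.

Every other vector is spanned by $b$ disjoint sets of predecessors. Averaging these representations gives $\|c\|_1\le\lambda$ and $\|c\|_2\le\lambda/\sqrt b$. Its width is therefore at most $\iota\lambda/\sqrt b+(4\lambda+B)\epsilon$.

For $i\ge\lambda N$, take $b=\lfloor i/(\lambda N)\rfloor$. The $i$-th largest width is then at most
$$\iota\lambda\sqrt{2\lambda N/i}+(4\lambda+B)\epsilon.$$
For smaller $i$, this holds because widths are at most $1$. Summing over $i$ completes the proof. ∎

## D The explorer

### D.1 Construction

Fix a stage $(p,h)$. Set $\ell=\lceil\sqrt{n/N}\rceil$ and $\gamma=1/(2H\Lambda)$, where $\Lambda=C_1\log^2K$ for a sufficiently large constant $C_1=C_1(m,B)$.

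For each step $j<h$ and each region, split the visits into consecutive batches of $\ell$ visits. A batch that starts in episode $t_0$ freezes the target $f=V_{j+1}^{t_0}$. Its $q$-th visit yields a pair $(x_q,o_q)$, where $x_q$ is the state-action pair and $o_q$ is the value of $f$ at the next state.

Let $\mathcal F$ consist of the functions $\phi^\top\theta$ on the region, with $\theta$ in a grid of mesh $1/(mK)$ in $[-B,B]^m$. We use Scheffé-type tests (Devroye and Lugosi, 2001). After $i$ visits of a batch, call $u\in\mathcal F$ *plausible* if, for all $u'\in\mathcal F$,
$$\Big|\sum_{q\le i}\operatorname{sign}\big(u(x_q)-u'(x_q)\big)\big(u(x_q)-o_q\big)\Big|\le\beta_i:=2\gamma\sum_{q\le i}o_q+\frac{2\iota}\gamma+2\ell\epsilon.$$

Initially $U_j^1\equiv1$. After each visit, replace $U_j$ on the region by
$$\min\Big\{U_j,\ \big(\max_{u\text{ plausible}}u+2\epsilon\big)_+\Big\},$$
leaving it unchanged if nothing is plausible. All $U_j^t$ and $V_j^t$ then lie in $[0,1]$, are nonincreasing in $t$, and are determined before episode $t$.

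### D.2 Analysis

**Lemma 9.** *For $j<h$, we have $U_j^t\ge P_jV_{j+1}^t$ outside the failure event. Moreover,*
$$\mathbb E\sum_{t\le n}U_j^t(z_j^t)\le\Big(1+\frac1H\Big)\mathbb E\sum_{t\le n}V_{j+1}^t(s_{j+1}^t)+\widetilde O\big(H\sqrt{Nn}+\epsilon n\big).$$

*Proof.* **Validity.** Fix a batch and write $\bar o_q=P_jf(x_q)$. For predictable $\sigma_q\in[-1,1]$, the increments $\sigma_q(o_q-\bar o_q)$ are bounded by $1$ and have conditional variance at most $\bar o_q$. The bound $e^x\le1+x+x^2$ for $|x|\le1$, together with Ville's inequality, gives
$$\Big|\sum_{q\le i}\sigma_q(o_q-\bar o_q)\Big|\le\gamma\sum_{q\le i}\bar o_q+\frac\iota\gamma\quad\text{for all }i,$$
with probability at least $1-2e^{-\iota}$. Apply this to the signs of every test and to $\sigma_q\equiv1$. The latter choice gives $\sum\bar o_q\le2\sum o_q+2\iota/\gamma$, so the right-hand side above is at most $\beta_i-2\ell\epsilon$.

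Some $u^\star\in\mathcal F$ is within $2\epsilon$ of $P_jf$ on the region. For the signs of every test, it satisfies $|\sum_{q\le i}\sigma_q(u^\star(x_q)-o_q)|\le\beta_i$. In particular it is always plausible, so every bound computed in the batch dominates $P_jf$. Monotonicity of $V_{j+1}^t$ now gives the first claim.

Subtracting the inequality for $u^\star$ from the test of $u$ against $u^\star$ also shows that every plausible $u$ satisfies
$$\sum_{q\le i}|u-u^\star|(x_q)\le2\beta_i.\tag{7}$$

**Error within a batch.** This step is an $\ell_1$ eluder argument, as in Liu et al. (2022). Let $\beta\ge1$ be the last value of $\beta_i$ in the batch. For $q\ge2$, let $u_q$ maximize $u(x_q)$ among the functions plausible after $q-1$ visits. The bound in force at visit $q$ exceeds $\bar o_q$ by at most $\chi_q+4\epsilon$, where
$$\chi_q=1\wedge|u_q-u^\star|(x_q).$$

Apply Lemma 6 to the vectors $\phi(x_q)/\sqrt m$, with $\tau=1/K$ and $\Gamma=O(\log K)$. By (7), for every $b$, fewer than $b\Gamma$ indices have $\chi_q>2\beta/b+2mB/K$. The $i$-th largest $\chi_q$ is therefore at most $4\Gamma\beta/i+2mB/K$.

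The first visit contributes at most $1$, and $\ell/K\le\ell\epsilon\le\beta$. For large $C_1$, the total excess in the batch is thus at most
$$\Lambda\beta=\frac1H\sum_qo_q+\widetilde O(H+\ell\epsilon).$$
There are at most $N+n/\ell\le2\sqrt{Nn}$ batches at step $j$. Let $f^{(t)}$ be the target used at step $j$ of episode $t$. Summing over batches and taking expectations gives
$$\mathbb E\sum_tU_j^t(z_j^t)\le\Big(1+\frac1H\Big)\mathbb E\sum_tP_jf^{(t)}(z_j^t)+\widetilde O\big(H\sqrt{Nn}+\epsilon n\big).\tag{8}$$

**Error from freezing.** Fix a region, with successive targets $f_1\ge\dots\ge f_I$, and put $f_{I+1}=0$. At a visit in batch $i$, we have $f_i-V_{j+1}^t\le f_i-f_{i+1}$.

Choose a basis of maximum volume among the finitely many features of the region. It consists of at most $m$ vectors $\phi(z^{(k)})$, and represents every feature of the region with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). By Definition 1, every $z$ in the region satisfies
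$$P_j(f_i-f_{i+1})(z)\le\sum_kP_j(f_i-f_{i+1})(z^{(k)})+(m+1)\epsilon.$$
The sum on the right is nonnegative and telescopes over $i$. Since each batch has at most $\ell$ visits, summing over visits and regions gives
$$\sum_tP_j(f^{(t)}-V_{j+1}^t)(z_j^t)\le mN\ell+(m+1)\epsilon n.$$
Insert this in (8), and use $N\ell\le2\sqrt{Nn}$ and $\mathbb E\,P_jV_{j+1}^t(z_j^t)=\mathbb E\,V_{j+1}^t(s_{j+1}^t)$. ∎

Write $\widehat G_h^p(\pi)=\mathbb E^\pi\sum_{j\le h}g_j^p(z_j)$, and let $\rho^t$ be the explorer's policy in episode $t$ of the stage.

**Lemma 10.** *There is a factor $\Lambda'=\widetilde O(1)$, with $\Lambda'\ge1$, such that for $e_p=\Lambda'\lambda^{3/2}H^2(\sqrt{N/n_p}+\epsilon)$, every stage $(p,h)$ satisfies*
$$\mathbb E\sum_{t\le n_p}\kappa\widehat G_h^{p-1}(\rho^t)\le n_pe_p,\qquad\mathbb E\sup_\pi\Big\{\mathbb E^\pi w_h^p(z_h)-\kappa\widehat G_h^{p-1}(\pi)\Big\}\le e_p.$$

*Proof.* Define
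$$A_j=\mathbb E\sum_t\Big[V_j^t(s_j^t)+\kappa\sum_{i=j}^hg_i^{p-1}(z_i^t)\Big].$$
All its terms are nonnegative. By (2), $V_j^t(s_j^t)+\kappa g_j^{p-1}(z_j^t)=U_j^t(z_j^t)$. Lemma 9 therefore gives
$$A_j\le(1+1/H)A_{j+1}+\widetilde O(H\sqrt{Nn}+\epsilon n)\qquad(j<h).$$
Lemma 8 bounds $A_h=\mathbb E\sum_tW_{t-1}(\psi_t)$. Unrolling the recursion gives $A_1\le n_pe_p$, which implies the first claim.

For the second claim, note that $U_h^t\ge w_h^p$. By Lemma 9 and backward induction, for every $t$ the mean of $V_1^t$ under the initial distribution dominates the supremum in the statement. Since $s_1^t$ is a fresh draw from that distribution, the expected supremum is at most $A_1/n_p$. ∎

## E Regret bound

Set $w_h^0\equiv1$ and $\widehat D_h^0\equiv0$. Then Lemma 7 and step 3 of the algorithm also hold for $p=0$, with any choice of $\pi^{-1}$. Define
$$\Delta_p=\sum_{h=1}^H\sup_\pi\big\{\mathbb E^\pi w_h^p(z_h)-2\kappa G_h(\pi)\big\}.$$
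Each summand is nonnegative, as an optimal policy $\pi^\star$ shows, and $\Delta_0=H$. Write $\delta_h^p=V_h^\star-V_h^{\pi^p}\ge0$.

**Lemma 11.** *Outside the failure event, for every $p\ge0$, every $h$ and every policy $\pi$,*
$$\max\big\{\mathbb E^\pi\delta_h^p(s_h),\ \mathbb E^\pi\delta_{h+1}^p(s_{h+1})\big\}\le3\Delta_p+\tfrac16G_h(\pi),\tag{9}$$
$$\big|\widehat G_h^p(\pi)-G_h(\pi)\big|\le9H\Delta_p+\tfrac12G_h(\pi).\tag{10}$$

*Proof.* Drop the superscript $p$ from $w,g,\delta$. Starting from $u_{H+1}=0$, define
$$\bar u_h=3w_h+P_hu_{h+1},\qquad u_h(s)=\bar u_h(s,\pi_h^\star(s)).$$
Fix $s$ and put $\bar a=\pi_h^p(s)$. Then
$$D_h^p(s,\bar a)-D_h^p(s,a)=\mathrm{gap}_h(s,a)-\delta_h(s)+P_h\delta_{h+1}(s,a).$$
By Lemma 7, the function $F$ of the algorithm lies between $D_h^p-3w_h$ and $D_h^p-w_h$. Assuming inductively that $\delta_{h+1}\le u_{h+1}$, we obtain
$$0\le g_h(s,a)\le\mathrm{gap}_h(s,a)-\delta_h(s)-w_h(s,\bar a)+\bar u_h(s,a),$$
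$$g_h(s,a)\ge\mathrm{gap}_h(s,a)-\delta_h(s)-3w_h(s,\bar a).$$
Taking $a=\pi_h^\star(s)$ in the first line gives $\delta_h(s)+w_h(s,\bar a)\le u_h(s)$. This closes the induction and shows that
$$-3u_h(s)\le g_h(s,a)-\mathrm{gap}_h(s,a)\le\bar u_h(s,a).\tag{11}$$

Let $\pi'$ follow $\pi$ through step $h$ and $\pi^\star$ afterwards. Then $G_j(\pi')=G_h(\pi)$ for $j\ge h$, so
$$\mathbb E^\pi\bar u_h(z_h)=3\sum_{j\ge h}\mathbb E^{\pi'}w_j(z_j)\le3\Delta_p+6H\kappa G_h(\pi)=3\Delta_p+\frac{G_h(\pi)}{6H}.$$
The same bound holds for the smaller quantity $\mathbb E^\pi u_{h+1}(s_{h+1})$. It also holds for $\mathbb E^\pi u_h(s_h)$, by switching to $\pi^\star$ one step earlier. This proves (9). Summing the expectation of (11) over the first $h$ steps proves (10). ∎

### Proof of Theorem 2

By (10), $\kappa\widehat G_h^{p-1}\le2\kappa G_h+9H\kappa\Delta_{p-1}$. Summing the second claim of Lemma 10 over $h$ therefore gives
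$$\mathbb E\Delta_p\le He_p+\tfrac14\mathbb E\Delta_{p-1}.$$
Since $e_0\ge1$ and $e_{p-1}\le\sqrt2\,e_p$, induction yields
$$\mathbb E\Delta_p\le2He_p.\tag{12}$$

Let $\pi'$ be the policy actually played in episode $t$ of stage $(p,h)$, including the coin flip. The baseline action $\pi_h^{p-1}(s)$ has gap at most $\delta_h^{p-1}(s)$. By (9),
$$G_h(\pi')\le G_h(\rho^t)+\mathbb E^{\rho^t}\delta_h^{p-1}(s_h)\le\tfrac76G_h(\rho^t)+3\Delta_{p-1}.$$
After step $h$, the policy $\pi'$ follows $\pi^p$. Using (9) again, and then (10),
$$\begin{aligned}G_H(\pi')&=G_h(\pi')+\mathbb E^{\pi'}\delta_{h+1}^p(s_{h+1})\\&\le2G_h(\rho^t)+4\Delta_{p-1}+3\Delta_p\\&\le4\widehat G_h^{p-1}(\rho^t)+40H\Delta_{p-1}+3\Delta_p.\end{aligned}$$

By the first claim of Lemma 10 and by (12), the expected regret of the stage is at most $300H^2n_pe_p$. Each phase has $H$ stages, and the lengths $n_p\le3K$ grow geometrically. Therefore
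$$\mathrm{Reg}_K\le300H^3\sum_pn_pe_p=\widetilde O\Big(\lambda^{3/2}H^5\big(\sqrt{NK}+\epsilon K\big)\Big).\qquad∎$$

## F Lower bounds

We use the following consequence of Auer et al. (2002, Theorem A.2). Suppose that $n\ge2$ Bernoulli arms have mean $1/2$, except for one uniformly chosen arm of mean $1/2+\Delta$. If $\Delta\le\frac14\min\{1,\sqrt{n/T}\}$, every algorithm has average regret at least $\Delta T/5$ over $T$ rounds.

### Proof of Proposition 4

Use the grid of Theorem 3, and draw $s_1$ uniformly from the centers of the $J^{d_S}$ state cubes. For each center, independently choose one of the $J^{d_A}$ action cubes. Let $r_1$ be $1/2$ plus smooth bumps of height $\Delta=cJ^{-\nu}$, one centered and supported in each chosen product cube. Make $R_1$ Bernoulli, all later rewards zero, and all transitions constant. For a small constant $c$, this MDP is Mildly Smooth.

Each center defines an independent problem at least as hard as a $J^{d_A}$-armed bandit. Indeed, any action can be simulated by pulling the arm of its cube and, with a known probability, replacing the result by a fair coin.

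For large $K$, each center appears at least $T=\lceil K/(2J^{d_S})\rceil$ times with probability at least $1/2$. Since $K\le J^{2\nu+d}$, the condition on $\Delta$ holds for small $c$. Summing over the centers gives regret $\Omega(\Delta K)=\Omega(K^{(\nu+d)/(2\nu+d)})$. ∎

### Proof of Proposition 5

Using disjoint bumps, one can prescribe arbitrary values of magnitude at most $cM^{-\nu/d_S}$ at $M$ grid points in either half of $\mathcal S$, with $\mathcal C^\nu$ norm at most $1/8$. Place $2M$ points $x_{u,\pm}$, $u\in[M]$, in one half, and $n$ points $y_i$ in the other. Set $\Delta=c(2M)^{-\nu/d_S}$.

As in Du et al. (2020), we use nearly orthogonal vectors. By Hoeffding's inequality, there are $\sigma_1,\dots,\sigma_n\in\{\pm1\}^M$ with $|\langle\sigma_i,\sigma_j\rangle|\le2\sqrt{M\log n}$ for $i\ne j$. Choose the largest $n$ satisfying
$$2\Delta\sqrt{(\log n)/M}\le cn^{-\nu/d_S}.$$
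Then $n=\widetilde\Theta(\Delta^{-d'/\nu})$.

Split $\mathcal A$ into $n$ parts. With probability $1/2$, an action in part $i$ leads to $y_i$. Otherwise it leads to $x_{u,\sigma_i(u)}$, with $u$ uniform. In instance $j$, choose a function $f$ of norm at most $1/4$ with
$$f(x_{u,\pm})=\pm\Delta\sigma_j(u),\qquad f(y_j)=0,\qquad f(y_i)=-\Delta\langle\sigma_i,\sigma_j\rangle/M\quad(i\ne j).$$
On part $i$, this gives $P_1f=\frac\Delta2\mathbf 1\{i=j\}$.

Given $a_1$, draw $Y\sim\mathrm{Bernoulli}(1/2+P_1f)$ independently of $s_2$. Set $R_2=1/4+f(s_2)$ and $R_1=Y-R_2$. Then $r_1\equiv1/4$ and $r_2=1/4+f$, so the smoothness bounds and Assumption 1 hold.

The state $s_2$ reveals nothing about $j$, so the agent faces an $n$-armed bandit with gap $\Delta/2$. Take the smallest $M$ for which $\Delta/2\le\frac14\sqrt{n/K}$. Then $\Delta=\widetilde\Theta(K^{-\nu/(2\nu+d')})$, and some instance has regret at least
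$$\Delta K/10=\widetilde\Omega\big(K^{\frac{\nu+d'}{2\nu+d'}}\big).\qquad∎$$
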